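# When Do Smartphone Apps Backfire in Bike Sharing Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bike sharing apps tell riders how many bikes each station holds. Tao and Pender modeled this by letting a fraction $p$ of customers select their pick-up station through a nondecreasing choice function, and they found numerically that blocking falls. We ask whether the app can instead make things worse. We work in the mean field limit of their model, with identical arrival rates and uniform routing. When empty stations have zero weight, we assume that the fleet exceeds the load offered by app users.

With equal capacities and constant demand, we prove that steady state blocking of both pick-ups and returns is strictly decreasing in $p$ for every nonconstant choice function. The app also never reduces cumulative ridership, whatever the initial state, although it can do so under time-varying demand.

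With unequal capacities the conclusion reverses. For every $p>0$, any function of the bike count that distinguishes two positive counts increases return blocking in some network. If the function is unbounded, return blocking can rise from nearly 0 to nearly 1. Even a choice function that depends on capacity cannot both avoid all such increases and make return blocking exponentially small in the capacity. Strictly increasing Lipschitz functions of the fill ratio come close. They raise return blocking by at most $O(K_{\min}^{-1/2})$, where $K_{\min}$ is the smallest capacity. For fixed demand, fixed $p>0$ and a fleet-to-dock ratio bounded away from 0 and 1, they make blocking exponentially small in $K_{\min}$.

## 1 Introduction

A docked bike sharing system can fail a customer twice. The station where she starts may have no bike, and the station where she finishes may have no free dock. Moving bikes by truck is costly, so operators would like riders to do some of the balancing themselves. Publishing station inventories in an app seems a safe way to encourage this, because it draws riders toward well-stocked stations.

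Queueing theory largely supports this view. Fricker and Gast [4] show that in an uncontrolled homogeneous system with capacity $K$, at least a fraction $2/(K+1)$ of stations are empty or full. Returning bikes to the less loaded of two stations makes this fraction exponentially small for suitable fleet sizes. Fricker and Servel [5] extend the two-choice analysis to clusters of stations, with each choice made inside one cluster. For open systems of parallel queues, Akgun, Righter and Wolff [2, 3] prove optimality of shortest-queue routing for flexible customers, and they show that mean waiting decreases with the proportion of such customers.

Tao and Pender [9] model the app itself. In their network, informed customers choose among all stations with probabilities proportional to a function of the number of bikes. Their computations, all with equal capacities, show steady state blocking falling as adoption grows and suggest trade-offs under periodic demand. They also note that CitiBike capacities range from 10 to 60 docks, and they introduce a ratio process to describe such networks. Their customers, however, still respond to counts rather than ratios.

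This leads to our question: can the app increase blocking? The concern is that a small full station looks less attractive than a large half-empty one. Informed customers then neglect exactly the stations that need a pick-up. We show that this effect can overwhelm the benefit of the app.

Harmful information is familiar in selfish routing [1]. In open scheduling models with unequal buffers, residual capacity is known to be the relevant statistic for losses [8]. The closest observations for bike sharing are in [4], where guiding riders can raise the proportion of empty or full stations if the fleet is too small or too large. Our worst-case examples use the fleet size recommended there, and they concern the blocking that customers actually experience. We know of no earlier comparison theorem, in either direction, for the model of [9].

### 1.1 Main Contributions of Paper

All results concern the mean field model of Section 2, under assumption (A) stated there.

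- For equal capacities and constant demand, we prove that both steady state blocking probabilities strictly decrease with adoption, for every nonconstant choice function (Theorem 3.1).
- In the same setting, we prove that the app never loses rides, over any horizon and from any initial state (Theorem 3.2). We show that this fails for time-varying demand (Proposition 3.4).
- For each count-based choice function, we determine within a factor of two the worst possible inflation of mean trip duration over all networks. It is infinite for the exponential and polynomial functions of [9] (Theorem 4.1). We compute the inflation for these two families when stations are large and capacity ratios are fixed (Theorem 4.2).
- We prove that a choice function which never increases return blocking cannot make it exponentially small (Theorem 5.1). We then give guarantees for ratio-based choice that are uniform over capacity mixes (Theorem 5.2).

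### 1.2 Organization of Paper

Section 2 sets up the model. Sections 3 and 4 treat equal and unequal capacities, and Section 5 asks what the app should display. Section 6 lists open questions. Three longer proofs are deferred to Section 7.

## 2 Stochastic Model and Mean Field Limit

### 2.1 Bike Sharing Model with Customer Choice

There are $N$ stations and $M$ bikes, with $M/N\to\gamma>0$. Capacities belong to a finite set $\mathcal K$ of positive integers, and the proportion of stations with capacity $k$ tends to $w_k>0$. Customers arrive as a Poisson process of rate $\lambda N$. We call $(w,\lambda,\gamma)$ a *network*.

With probability $1-p$, a customer goes to a uniformly chosen station. With probability $p$, she uses the app and selects a station with probability proportional to $g(n,k)$, where $n$ is its number of bikes and $k$ is its capacity. She is lost if the station is empty, or if she uses the app and all weights vanish. Otherwise she rides for an exponential time of mean 1 to a uniformly chosen station, and she repeats this until she finds a free dock.

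A *choice function* $g$ is nonnegative and nondecreasing in $n$, with $g(1,k)>0$. It is *count-based* if $g(n,k)=g(n)$, as in [9], and *ratio-based* if $g(n,k)=\phi(n/k)$. To keep the average weight away from zero, we consider only parameters for which

$$g(0,k)>0\ \text{ for all }k\in\mathcal K,\qquad\text{or}\qquad\gamma>\lambda p.\tag{A}$$

Let $y(n,k)$ be the proportion of stations with $n$ bikes and capacity $k$. We write $\mathbb E,\mathbb P$ for averages under $y$, and $\mathbb E_k,\mathbb P_k$ for averages conditional on capacity $k$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $m=\mathbb En$ | Parked bikes per station |
| $a=\gamma-m$ | Bikes in transit per station |
| $G=\mathbb Eg$ | Average weight |
| $d(n,k)=1-p+p\,g(n,k)/G$ | Request rate at a station, divided by $\lambda$ |
| $L=\mathbb E[d\,\mathbf 1_{n=0}]$ | Probability that a pick-up is blocked |
| $F=\mathbb P(n=k)$ | Probability that a return attempt is blocked |

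Note that $\mathbb Ed=1$. In terms of $U(j,k)=\sum_{n\ge j}y(n,k)$, the mean field limit is

$$\dot U(j,k)=a\,y(j-1,k)-\lambda\,d(j,k)\,y(j,k),\qquad1\le j\le k.\tag{1}$$

### 2.2 Equilibrium Analysis

Tao and Pender state an interchange of limits for this model. Their argument for unequal capacities treats each capacity class as a separate closed network. Our results depend on the interaction between classes, so we give a direct proof in Section 7.

**Proposition 2.1.** *Equation (1) has a unique equilibrium with $G>0$, and it attracts every solution that starts with $G>0$. The stationary empirical measure of the $N$-station system converges to it in probability.*

Strict inequalities between equilibrium blocking probabilities therefore also hold for all sufficiently large $N$.

At equilibrium, put $x=a/\lambda$ and $\rho(n,k)=x/d(n,k)$ for $n\ge1$. Then $y(n,k)=\rho(n,k)\,y(n-1,k)$. Conservation of bikes and balance of flows give

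$$\lambda x+m=\gamma,\tag{2}$$

$$x(1-F)=1-L.\tag{3}$$

By Little's law, the mean trip duration is $\tau=x/(1-L)=1/(1-F)$. We write $L(p),F(p),\tau(p)$ to show the dependence on adoption. Without the app, $\rho$ is a constant, which we denote by $x_0$.

We use two elementary facts about birth-death laws without further comment. Increasing the ratios $\rho$ increases the law stochastically. The law is geometrically increasing on any range where $\rho\ge1+\eta$, and geometrically decreasing on any range where $\rho\le1-\eta$.

**Lemma 2.2.** *Let $f_k(x)=x^k/(1+x+\dots+x^k)$, and let $g_{\max}=\max_{k\in\mathcal K}g(k,k)$.*

*(i) The function $x(1-f_k(x))$ is increasing, and*
$$(1-1/x)^+\le f_k(x)\le(1-1/x)^++\frac1{k+1}.$$

*(ii) For every $p$, we have $\rho(n,k)\le x_0\,g_{\max}/g(n,k)$.*

*Proof.* (i) The quantity $x(1-f_k(x))$ is the probability that a station with constant ratio $x$ is nonempty. This gives the monotonicity and the lower bound. For the upper bound, note that the probability of being full is at most $1/(k+1)$ if $x\le1$, and the probability of being empty is at most $1/(k+1)$ if $x\ge1$.

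(ii) Let $d_{\max}\ge1$ be the largest value of $d$. If $x>x_0d_{\max}$, then $x>x_0$ and every $\rho(n,k)$ exceeds $x_0$, which contradicts (2). Hence $\rho\le x_0d_{\max}/d\le x_0g_{\max}/g$. ∎

## 3 Stations with Equal Capacities

In this section every station has capacity $K$, and we write $y_n,U_n,g_n,d_n$.

### 3.1 Steady State Analysis

**Theorem 3.1 (Monotonicity in Adoption).** *If $g$ is nonconstant on $\{0,\dots,K\}$, then $L(p)$ and $F(p)$ are strictly decreasing in $p$.*

*Proof.* We compare two equilibria through a unimodal likelihood ratio, a device used by Whitt [11]. Let $p<p'$, and use primes for the second equilibrium. Write
$$r_n=d_n/x=u+vg_n,\qquad u=(1-p)/x,\qquad v=p/(xG).$$
Define $y_{-1}=r_0y_0=L/x>0$. Then $y_{n-1}=r_ny_n$ for $0\le n\le K$, and (3) becomes
$$1/x=y_{-1}+1-y_K.\tag{4}$$

*Step 1: $u'<u$.* Suppose that $u'\ge u$. Then $x'<x$. If also $v'\ge v$, then $r'\ge r$ and $m'\le m$, contradicting (2).

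If instead $v'<v$, then $d'_n<d_n$ for all $n$. The law $y''$ with ratios $x/d'_n$ stochastically dominates both $y$ and $y'$. This gives the contradiction
$$1=\sum_nd'_ny'_n\le\sum_nd'_ny''_n=d'_0y''_0+x(1-y''_K)<d_0y_0+x(1-y_K)=1.$$

*Step 2: unimodality.* By Step 1, the sequence $r'_n-r_n$ is either nondecreasing or everywhere negative. It is not identically zero, because $g$ is nonconstant. Set $q_n=y'_n/y_n$ for $-1\le n\le K$. Since $q_{n-1}/q_n=r'_n/r_n$, the sequence $q$ is nonconstant, and it is first nondecreasing and then nonincreasing.

The laws $y$ and $y'$ differ, since otherwise (2) and (4) would give $q\equiv1$. Thus $I=\{n:q_n\ge1\}$ is an interval that does not contain all of $\{0,\dots,K\}$.

*Step 3: returns.* Suppose that $K\in I$. Then $y'$ stochastically dominates $y$, so $m'\ge m$. Also $-1\notin I$, so (4) gives $x'>x$. This contradicts (2), and hence $F'<F$.

*Step 4: pick-ups.* If $x'\ge x$, then (3) and Step 3 give $L'<L$. If $x'<x$, then $m'>m$. In that case $-1\notin I$, since otherwise $y$ would dominate $y'$. Therefore $L'=x'y'_{-1}<xy_{-1}=L$. ∎

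### 3.2 Transient Analysis

The gain in ridership does not require the system to reach equilibrium. The next theorem covers every rule that favors fuller stations, including rules that change over time.

**Theorem 3.2 (Transient Comparison).** *Let $\lambda$ be constant. Let $y(t)$ solve (1) with any bounded measurable $d_n(t)\ge0$ that is nondecreasing in $n$ and satisfies $\sum_nd_n(t)y_n(t)=1$. Let $y^0(t)$ be the solution with $d\equiv1$ and the same initial state. Then for every $T\ge0$,*
$$\int_0^Td_0(t)y_0(t)\,dt\le\int_0^Ty^0_0(t)\,dt.$$
*Thus at least as many rides begin by time $T$ with the app as without it.*

We evaluate the app using the value function of the uncontrolled system, as in the Markov reward approach [10]. Let $W(U,s)$ be the number of rides per station begun in $[0,s]$, starting from $U$, without the app. This function is smooth, because the uncontrolled vector field is polynomial once we substitute $a=\gamma-\sum_nU_n$. Define
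$$z_n=\frac{\partial W}{\partial U_n}\quad(1\le n\le K),\qquad z_0=1,\qquad z_{K+1}=0,\qquad\eta=\sum_{n=0}^Ky_nz_{n+1}.$$
Here $z_n$ is the value of the $n$th bike at a station relative to a bike in transit. The semigroup property gives
$$\partial_sW=\lambda U_1+\sum_{n=1}^Kz_n(ay_{n-1}-\lambda y_n)=\lambda+a\eta-\lambda\sum_{n=0}^Ky_nz_n.\tag{5}$$

The theorem would be immediate if $z_n$ were decreasing in $n$, but this fails. For $K\ge3$, equation (6) below gives $z_K=-\lambda y_0s^2/2+O(s^3)$, which can lie below $z_{K+1}$. The following weaker property suffices.

**Lemma 3.3.** *For every state and horizon, there is an index $\nu$ with $z_0\ge\dots\ge z_\nu\le\dots\le z_{K+1}=0$. Moreover, $\sum_{n=0}^Ky_nz_n\ge0$.*

*Proof.* Follow an uncontrolled trajectory on $[0,T]$, evaluate $z$ at $(U(t),T-t)$, and let a prime denote $-d/dt$. The adjoint equations are
$$z_n'=\lambda z_{n-1}+az_{n+1}-(\lambda+a)z_n-\eta,\qquad z_n(T)=0,\qquad1\le n\le K.\tag{6}$$
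We first solve (6) with $\eta$ replaced by $\eta^+$, and then show that this replacement changes nothing.

*Step 1: the sign pattern.* The differences $\Delta_n=z_n-z_{n+1}$ satisfy
$$\begin{aligned}
\Delta_0'&=-\lambda\Delta_0+a\Delta_1+\eta^+,\\
\Delta_n'&=\lambda\Delta_{n-1}-(\lambda+a)\Delta_n+a\Delta_{n+1}\qquad(0<n<K),\\
\Delta_K'&=\lambda\Delta_{K-1}-a\Delta_K-\eta^+,
\end{aligned}$$
with $\Delta(T)=(1,0,\dots,0)$. Consider the closed set of vectors in which no negative entry precedes a positive entry. This set is preserved by moving a fraction of one entry to an adjacent entry, which is the classical variation diminishing property [6]. It is also preserved by increasing the first entry or decreasing the last.

The solution is the limit of a splitting scheme composed of these operations, so it stays in the set. This gives the stated shape of $z$. Since $\sum_n\Delta_n=1$, it also gives $\Delta_0\ge0$.

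*Step 2: $\eta\ge0$.* Differentiate the definition of $\eta$. The derivative of $y$ contributes
$$a\sum_{n<K}y_n\Delta_{n+1}-\lambda\sum_{n\ge1}y_n\Delta_n,$$
and the derivative of $z$ contributes $\sum_{n<K}y_n(\lambda\Delta_n-a\Delta_{n+1}-\eta^+)$. Hence
$$\eta'=\lambda y_0\Delta_0-\lambda y_K\Delta_K-(1-y_K)\eta^+.$$
Whenever $\eta<0$, some $z_j=\sum_{n\ge j}\Delta_n$ is negative. Step 1 then forces $\Delta_K\le0$, and so $\eta'\ge0$. As $\eta(T)=0$, it follows that $\eta\ge0$ throughout. The modified solution is therefore the solution of (6).

*Step 3.* Rides begin at rate at most $\lambda$, so $\partial_sW\le\lambda$. Now (5) gives $\lambda\sum_ny_nz_n\ge a\eta\ge0$. ∎

*Proof of Theorem 3.2.* Along the controlled trajectory, let $H(t)$ be the number of rides per station begun by time $t$, plus $W(U(t),T-t)$. We must show that $H(T)\ge H(0)$. Put $\zeta=\sum_ny_nz_n$. Using (5), $z_0=1$ and $\sum_nd_ny_n=1$, we have almost everywhere
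$$\dot H=\lambda\sum_{n=0}^Ky_n(d_n-1)(1-z_n)=-\lambda\sum_{n=0}^Ky_nd_n(z_n-\zeta).$$
Let $j\le K$ be the first index with $z_j\le\zeta$. By Lemma 3.3, the increasing part of $z$ is at most $0\le\zeta$, so $z_n\le\zeta$ for all $n\ge j$. Therefore
$$\dot H=-\lambda\sum_{n=0}^Ky_n(d_n-d_j)(z_n-\zeta)\ge0.\qquad∎$$

### 3.3 Non-stationary Arrivals

Constant demand was used in (5), and it cannot be dropped.

**Proposition 3.4.** *There is a constant $c_0>0$ with the following property. For every sufficiently large $K$ divisible by 10, there are a positive choice function, an initial state, a piecewise constant arrival rate and a horizon for which $p=1$ yields at least $c_0\sqrt K$ fewer rides per station than $p=0$.*

The proof is in Section 7. In the example, the app reduces the variability of stations that are about to fill. Fewer bikes then overflow to the poorly stocked stations, which run out sooner in the next rush.

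## 4 Stations with Unequal Capacities

In this section $g$ is count-based, so $d$ and $\rho$ depend only on $n$.

### 4.1 Worst Case Impact of the App

Call a network *balanced* if $\gamma=\lambda+\frac12\sum_kw_kk$. For equal capacities this is the optimal fleet size of [4]. In a balanced network $x_0=1$, so
$$L(0)=F(0)=\sum_k\frac{w_k}{k+1}.$$

**Theorem 4.1 (Worst Case Impact).** *Let $g$ be count-based, and let $R=\sup_ng(n)/g(1)\in[1,\infty]$.*

*(a) In every network, $\tau(p)\le R\,\tau(0)$. If $R=1$, then $F(p)\le F(0)$ and $L(p)\le L(0)$.*

*(b) If $R<\infty$ and $0<p\le1$, the supremum of $\tau(p)/\tau(0)$ over balanced networks is at least $1+p(R-1)/2$.*

*(c) If $R=\infty$, then for all $\lambda>0$, $0<p\le1$ and $0<\varepsilon<1$, there is a balanced network with*
$$L(0)=F(0)<\varepsilon\qquad\text{and}\qquad F(p)>1-\varepsilon.$$

*(d) If $R>1$ and $0<p<1$, there is a balanced network with both $L(p)>L(0)$ and $F(p)>F(0)$.*

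*Two distinct capacities suffice in (b), (c) and (d).*

Thus the supremum of $\tau(p)/\tau(0)$ over all networks and all $p$ lies between $(1+R)/2$ and $R$. A count-based app never increases blocking exactly when it reveals no more than whether a station is empty. Among the functions in [9], $\min(n,c)$ has $R=c$ for $c\ge1$, while $e^{\theta n}$ and $n^\alpha$ have $R=\infty$ for $\theta,\alpha>0$.

*Proof.* (a) Lemma 2.2 gives $\rho\le Rx_0$, and then
$$1-F(p)\ge\sum_kw_k\bigl(1-f_k(Rx_0)\bigr)\ge\frac{1-F(0)}R.$$
If $R=1$, then $\rho\le x_0$, so (2) gives $x\ge x_0$. Now (3) gives $L(p)\le L(0)$.

(b) Take the balanced network with capacities $1$ and $K$ in proportions $1-\delta$ and $\delta$. Fix $\lambda$ and let $K\to\infty$. Write $g_\infty=Rg(1)$ and $d_\infty=1-p+pg_\infty/G$.

We claim that $\liminf x/d_\infty\ge1$. Otherwise, along a subsequence, the bound $\rho(j)\le(x/d_\infty)\,g_\infty/g(j)$ keeps $\rho(j)$ uniformly below 1 beyond a fixed level. Then $m$ is bounded and the large stations are rarely full, so $x\le1/(1-F)\le2/\delta$. This contradicts (2), because $\gamma\to\infty$.

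Since $G\le(1+\delta R)g(1)$, the claim yields
$$\liminf\rho(1)\ge\liminf\frac{d_\infty}{d(1)}\ge1+\frac{p(R-1)}{1+\delta R}.$$
Finally, $1-F(p)\le\delta+1/(1+\rho(1))$, while $1-F(0)\ge1/2$. Letting $K\to\infty$ and then $\delta\to0$ proves (b).

(c) Fix an integer $k>1/\varepsilon$ and $0<\delta<p\varepsilon$. Take the balanced network with capacities $k$ and $K$ in proportions $1-\delta$ and $\delta$, and let $K\to\infty$. Then $F(0)<\varepsilon$.

Along any subsequence on which $x$ is bounded, (2) gives $m\ge\delta K/2-O(1)$. Hence $\mathbb P(n\ge\delta K/4)\ge\delta/4-o(1)$, and so $G\to\infty$. App users take bikes from the large stations at rate at least $\lambda p(1-g(k)/G)$. Bikes return to those stations at rate at most $\lambda x\delta$. It follows that $\liminf x\ge p/\delta$. By (3), $1-F(p)\le1/x<\varepsilon$ for large $K$.

(d) Fix $j$ with $g(j)>g(1)$. Take the balanced network with capacities $1$ and $K$ in proportions $\delta$ and $1-\delta$, and with $\lambda=K^2$. As $K\to\infty$, (2) gives $x\to1$, and then (3) gives $L(p)-F(p)\to0$. Since $L(0)=F(0)\to\delta/2$, it suffices to prove that $\liminf F(p)>\delta/2$.

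We may restrict to values of $K$ with $F(p)\le\delta$. We have $L\ge(1-p)\mathbb P(n=0)$ and $\rho\le x/(1-p)$. Therefore $\mathbb P(n<j)\le C\delta+o(1)$, where $C$ depends only on $p$ and $j$. Choose $\delta$ so that $(1-C\delta)g(j)>g(1)$. Then $\liminf G>g(1)$, which gives $\liminf\rho(1)>1$. The result follows from $F(p)\ge\delta\rho(1)/(1+\rho(1))$. ∎

### 4.2 Large Stations with Fixed Capacity Ratios

The preceding examples use very unequal capacities. The effect remains substantial when the ratios between capacities are fixed.

Let the capacities be $\kappa K$, where $\kappa$ has a fixed distribution on finitely many positive integers. Fix $\lambda$, and let $K\to\infty$ with $\gamma/K\to\beta\in(0,\mathbb E\kappa)$. Define the level $h$ by $\mathbb E\min(\kappa,h)=\beta$.

**Theorem 4.2 (Large Station Limit).** *In this regime $\tau(0)\to1$, and $L(p)\to0$ for every $p$. For $0<p\le1$,*
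$$\tau(p)\to\begin{cases}1-p+\dfrac{p\,h^\alpha}{\mathbb E\min(\kappa,h)^\alpha},&\text{if }g(n)=n^\alpha\text{ with }\alpha>0,\\[3mm]1-p+\dfrac p{\mathbb P(\kappa>h)},&\text{if }g(n)=e^{\theta n}\text{ with }\theta>0,\text{ and }\mathbb P(\kappa=h)=0.\end{cases}$$
*In both cases $n/K-\min(\kappa,h)\to0$ in probability.*

The app therefore equalizes bike counts, which leaves every station below the common level nearly full. Both limits increase strictly with $p$ whenever $\beta>\min\kappa$. For example, let $\kappa$ be 1 or 5 with equal probability, and let half the docks be occupied, so that $h=2$. Under exponential choice $F(p)\to p/(1+p)$. With half the customers using the app, return blocking rises from 0 to $1/3$.

*Proof.* The sequence $x$ is bounded. Otherwise (3) would give $F\to1$ and $m/K\to\mathbb E\kappa>\beta$ along a subsequence. Thus $m/K\to\beta$.

For each fixed $j$ we have $\liminf\rho(j)\ge1$, since otherwise $m$ would be bounded along a subsequence. Hence $L\le\mathbb P(n=0)\to0$, and $\tau-x\to0$. Pass to a subsequence on which $x\to\bar x\ge1$. It remains to identify $\bar x$. If $p=0$, then $\bar x>1$ would give $m/K\to\mathbb E\kappa$, so $\bar x=1$.

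For polynomial choice, we may also assume that $G/K^\alpha\to\bar G\in(0,\infty)$. Then
$$\rho(\lfloor sK\rfloor)\to\frac{\bar x}{1-p+ps^\alpha/\bar G}.$$
This function of $s>0$ decreases strictly through 1 at some point $h'$. Therefore $n/K$ concentrates at $\min(\kappa,h')$, and $m/K\to\beta$ forces $h'=h$. It follows that $\bar G=\mathbb E\min(\kappa,h)^\alpha$ and $\bar x=1-p+ph^\alpha/\bar G$.

For exponential choice, put $j_0=\theta^{-1}\log G$, so that $d(j)=1-p+pe^{\theta(j-j_0)}$. Since $\bar x>1-p$, there are constants $C,\eta>0$ such that $\rho(j)\ge1+\eta$ for $j\le j_0-C$ and $\rho(j)\le1/2$ for $j\ge j_0+C$. Thus $\mathbb E|n-\min(k,j_0)|=O(1)$, and $j_0/K\to h$.

Stations with $\kappa>h$ are rarely full, so they receive bikes at limiting rate $\lambda\bar x$. Stations with $\kappa<h$ lend bikes at limiting rate $\lambda(1-p)$. Each class lends as many bikes as it receives, and the total lending rate tends to $\lambda$. Hence $1=\bar x\,\mathbb P(\kappa>h)+(1-p)\,\mathbb P(\kappa<h)$, which gives the formula. ∎

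## 5 Ratio Perspective on App Design

### 5.1 Limits of Capacity-Dependent Choice

An operator could display any score that depends on both count and capacity. The next theorem shows that a fixed scoring rule can avoid all harm only by revealing very little about large stations. Its proof is in Section 7.

**Theorem 5.1 (Impossibility).** *Let $g(n,k)$ be a choice function defined for all capacities, and let $k_0\ge1$. Suppose that $F(p)\le F(0)$ for all $p$ in every network with two capacities, both at least $k_0$. Then there is $g_*\in(0,\infty)$ such that*
$$\lim_{k\to\infty}g(\lfloor sk\rfloor,k)=g_*\qquad\text{for every }s\in(0,1).$$
*Moreover, in the network with a single capacity $K$ and $\gamma=sK$, with $s,\lambda,p$ fixed, we have $F(p)\ge e^{-o(K)}$.*

Such an app must give nearly the same weight to a large station whether it is 1% full or 99% full.

### 5.2 Ratio-Based Choice

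If a small amount of harm is acceptable, the fill ratio is a good quantity to display. Write $K_{\min}=\min\mathcal K$ and $\bar k=\sum_kw_kk$.

**Theorem 5.2 (Ratio-Based Choice).** *Let $g(n,k)=\phi(n/k)$, where $\phi:[0,1]\to[0,\infty)$ is strictly increasing.*

*(a) For every network, every $p$ and every integer $1\le J<K_{\min}$,*
$$F(p)\le F(0)+\frac1{J+1}+1-\frac{\phi(1-J/K_{\min})}{\phi(1)}.$$
*If $\phi$ is Lipschitz, then $F(p)\le F(0)+C_\phi K_{\min}^{-1/2}$.*

*(b) Fix $\lambda>0$, $0<p\le1$ and $0<\varepsilon<1/2$. There are $c,C>0$, depending only on $\phi,\lambda,p,\varepsilon$, such that every network with $\varepsilon\le\gamma/\bar k\le1-\varepsilon$ satisfies*
$$L(p)+F(p)\le Ce^{-cK_{\min}}.$$

*Proof.* (a) Let $\sigma=\phi(1-J/K_{\min})/\phi(1)$. Lemma 2.2(ii) gives $\rho(n,k)\le x_0/\sigma$ for $n>k-J$. Conditioning on $n\ge k-J$ and applying Lemma 2.2(i), we obtain
$$\mathbb P_k(n=k)\le f_J(x_0/\sigma)\le(1-\sigma/x_0)^++\frac1{J+1}\le f_k(x_0)+1-\sigma+\frac1{J+1}.$$
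Now average over $k$. For Lipschitz $\phi$, take $J$ of order $\sqrt{K_{\min}}$.

(b) We may assume that $K_{\min}$ is large. Suppose that $x>4$. Then $F>3/4$ by (3), so $G\ge\frac34\phi(1)$ and $\rho\ge3$ everywhere. This gives $m\ge\bar k-1>\gamma$, which is impossible. Hence $x\le4$, and (2) gives $\varepsilon/2\le m/\bar k\le1-\varepsilon$.

Write $\rho(n,k)=r(n/k)$, where $r(s)=x/(1-p+p\phi(s)/G)$. Since $G\le\phi(1)$,
$$\frac{r(s)}{r(s')}\ge1+p\,\frac{\phi(s')-\phi(s)}{\phi(1)}\qquad(0<s<s'\le1).\tag{7}$$
If $r(\varepsilon/4)<1$, then (7) keeps $r$ uniformly below 1 on $[\varepsilon/3,1]$. That would give $m\le\varepsilon\bar k/3+O(1)$, so $r(\varepsilon/4)\ge1$. In the same way, $r(1-\varepsilon/4)\le1$.

Applying (7) again, $r\ge1+\eta$ on $(0,\varepsilon/5]$ and $r\le1-\eta$ on $[1-\varepsilon/5,1]$, where $\eta>0$ depends only on $\phi,p,\varepsilon$. Both $\mathbb P_k(n=0)$ and $\mathbb P_k(n=k)$ are therefore exponentially small in $k$. Finally, $L\le\mathbb P(n=0)$ because $d(0,k)\le1$. ∎

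## 6 Conclusion

In the mean field model of Tao and Pender with constant demand, the app reduces blocking when stations have equal capacities. With unequal capacities, publishing bike counts can fill the small stations and lengthen trips without bound. Publishing fill ratios limits this harm uniformly over capacity mixes.

Several questions remain open.

1. Do Theorems 3.1 and 3.2 hold for every finite $N$?
2. What is the exact worst case in Theorem 4.1, which we have placed between $(1+R)/2$ and $R$?
3. Theorem 5.1 excludes exponential gains for a choice function that never increases return blocking. Can such a function achieve superpolynomial gains?

## 7 Appendix

### Proof of Proposition 2.1

We use the fact that (1) is a cooperative system with a conserved quantity, a structure studied in [7].

*Step 1: an invariant set.* Let $S$ be the set of states with capacity distribution $w$ and $m\le\gamma$. If every $g(0,k)$ is positive, put $S_0=S$. Otherwise $\gamma>\lambda p$. Since $F\le m$ and $1-L\le p+m$,
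$$\dot m=a(1-F)-\lambda(1-L)\ge(\gamma-m)(1-m)-\lambda(p+m).\tag{8}$$
Choose $\varepsilon,c>0$ so that the right side is at least $c$ for $m\le2\varepsilon$, and put $S_0=\{y\in S:m\ge\varepsilon\}$.

In either case $S_0$ is compact, convex and forward invariant, and $G$ is bounded away from zero on it. Every solution enters $S_0$ in bounded time. Brouwer's theorem gives an equilibrium $\bar y\in S_0$. Its value $\bar a$ is positive, since $a=0$ implies $\dot m<0$.

*Step 2: contraction.* Regard $a$ and the $U(j,k)$ as separate coordinates, with
$$\dot a=-a\Bigl(1-\sum_kU(k,k)\Bigr)+\lambda\Bigl(1-\sum_kd(0,k)\bigl(w_k-U(1,k)\bigr)\Bigr).$$
The function $G$ is nondecreasing in each $U(j,k)$, and $d$ is nonincreasing in $G$. Hence the Jacobian has nonnegative off-diagonal entries on $S_0$. Its columns sum to zero, because $a+\sum U(j,k)$ is conserved.

The difference $v(t)$ between a solution in $S_0$ and the equilibrium satisfies $\dot v=J(t)v$, where $J(t)$ is the Jacobian averaged over the segment joining them. This is the forward equation of a Markov chain on the set of coordinates, with bounded rates. Every transition along
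$$U(1,k)\to U(2,k)\to\dots\to U(k,k)\to a$$
has rate at least $\bar a/2$. From any state, the chain is therefore at $a$ one time unit later with probability at least some $\delta>0$. The entries of $v$ sum to zero, so $\|v(t+1)\|_1\le(1-\delta)\|v(t)\|_1$. This proves uniqueness and attraction.

*Step 3: stationary distributions.* The stationary empirical processes have jumps of size $O(1/N)$ at rate $O(N)$. They are therefore tight, and their martingale parts vanish. Any limit is stationary and solves (1) while $G>0$. The drift bound (8) holds in the finite system with $M/N$ in place of $\gamma$, even when $G=0$. So every limiting path enters $S_0$ and then converges to $\bar y$. By stationarity, the limit equals $\bar y$ at all times. ∎

### Proof of Proposition 3.4

Let $K=10b$, with $g(n)=1$ for $n<K$ and $g(K)=2$. Initially, one third of the stations hold each of $2b$, $7b$ and $10b$ bikes, and $a=2b$. Thus $\gamma=25b/3$. In the mean field limit each station is a birth-death process. A station that is not full receives requests at rate $\lambda(t)$ without the app, and at rate $\lambda(t)/(1+F)$ with it. We analyze both systems together.

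*Phase 1.* Let $\lambda=b/4$ on $[0,1/4]$. Since $-a\le\dot a\le\lambda$, we have $3b/2\le a\le3b$. All request rates are at most $b/2$. The number of free docks at an initially full station is therefore dominated by a geometric variable with ratio $1/3$, and so $F\ge2/9$.

Let $D$ be the integral over this phase of the request rate at a station that is not full. Then
$$D=\frac b{16}\ \text{ without the app},\qquad D\le\frac9{11}\cdot\frac b{16}\ \text{ with the app}.\tag{9}$$
Except with probability exponentially small in $b$, a given station does not empty in this phase, and a station in the two lower groups does not fill.

*Phase 2.* Let $\lambda=0$ until $a\le1$ in both systems. Since $F\le\gamma/K=5/6$, we have $\dot a\le-a/6$. The integral $A$ of $a$ over the first two phases is thus $O(b)$.

Let $S$ be the difference of independent Poisson variables with means $A$ and $D$. Up to exponentially unlikely events, the stocks in the two lower groups are now distributed as $2b+\min(S,8b)$ and $7b+\min(S,3b)$. The third group has mean stock $10b-O(1)$. Conservation of bikes gives
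$$\mathbb E\min(S,8b)+\mathbb E\min(S,3b)=6b+O(1).$$
Since $\operatorname{Var}S=O(b)$, this first shows that $\mathbb ES=3b+O(\sqrt b)$. Hence $\operatorname{Var}S=A+D=3b+2D+O(\sqrt b)$, and the equation reduces to
$$\mathbb ES-3b+\mathbb E\min(S-3b,0)=O(1).$$
The central limit theorem and uniform integrability now give
$$\mathbb ES=3b+c\sqrt{3b+2D}+o(\sqrt b),$$
where $c>0$ is the unique root of $c+\mathbb E\min(Z+c,0)=0$ for a standard normal $Z$.

*Phase 3.* Let $\lambda=8b^3$ for a time $b^{-2}$. The expected number of returns to a station is $O(1)$. So is the expected number of requests made while it is full, since each such request leaves a free dock. With the app, this says that $\int2\lambda F/(1+F)\,dt=O(1)$, and hence $\int\lambda/(1+F)\,dt=8b-O(1)$.

In both systems, the expected loss at a station that starts the phase with $n$ bikes is therefore $\mathbb E(Q-n)^++O(1)$, where $Q$ is an independent Poisson variable of mean $8b-O(1)$. The variable $Q-n$ has variance $O(b)$ in each group. Its mean is $6b-\mathbb ES+O(1)\sim3b$ in the lowest group, and it is asymptotic to $-2b$ in the other two. The total loss per station is thus
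$$\tfrac13(6b-\mathbb ES)+O(1)=b-\tfrac c3\sqrt{3b+2D}+o(\sqrt b).$$
By (9), the app increases this by at least a constant multiple of $\sqrt b$. Total demand is the same in both systems, so the result follows. ∎

### Proof of Theorem 5.1

We derive two inequalities from the derivative of $F$ at $p=0$. We then apply them to networks with one fixed capacity and one very large capacity.

*Step 1: first-order conditions.* Fix the capacity distribution and $x>0$. For each $\lambda$, choose $\gamma$ so that $x_0=x$. Under the equilibrium without the app, define for $1\le j\le k$
$$A_k(j)=f_k(x)\,\mathbb P_k(n<j),\qquad C_k(j)=\operatorname{Cov}_k(n,\mathbf 1_{n\ge j}).$$
Then $w_kA_k(j)$ and $w_kC_k(j)$ are the derivatives of $F$ and $m$ with respect to $\log\rho(j,k)$. Let $\langle g\rangle_A$ and $\langle g\rangle_C$ be the averages of $g(j,k)$ under these two sets of positive weights. Write $A_k$ and $C_k$ for the sums over $j$, and put $C=\sum_kw_kC_k$.

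At $p=0$, the equations (2) and $G=\mathbb Eg$ have a triangular, nonsingular Jacobian in $(x,G)$. The equilibrium is thus differentiable in $p$, and $\partial_p\log\rho(j,k)=(\xi-g(j,k))/G$, where $\xi=G(1+\partial_p\log x)$. Differentiating (2) gives
$$\xi=\frac{\lambda xG+C\langle g\rangle_C}{\lambda x+C}.$$
The hypothesis implies $F'(0)\le0$, that is, $\langle g\rangle_A\ge\xi$. Letting $\lambda\to0$ and $\lambda\to\infty$ yields
$$\langle g\rangle_A\ge\langle g\rangle_C\qquad\text{and}\qquad\langle g\rangle_A\ge G.\tag{10}$$

*Step 2: large stations.* Fix $k\ge k_0$ and $x>1$, and put $q=1/x$ and $\delta=1-q$. As $K\to\infty$, the number of free docks at a station of capacity $K$ becomes geometric. As sequences in $\ell^1$ indexed by $i\ge0$,
$$\mathbb P_K(n=K-i)\to\delta q^i,\qquad A_K(K-i)\to\delta q^{i+1},\qquad\frac{C_K(K-i)}{C_K}\to(i+1)\delta^2q^i.\tag{11}$$
Let $m_i$ be the mean stock at capacity $i$ and constant ratio $x$. Then
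$$C_K(j)=\mathbb P_K(n<j)(m_K-m_{j-1})\ge\mathbb P_K(n<j)(m_K-m_{K-1})=A_K(j)(K-m_{K-1}).$$
Since $K-m_{K-1}\to1/\delta$, we have $A_K(j)\le2\delta C_K(j)$ for all $j$ once $K$ is large.

Let $\alpha_k(x)$ be the average of $g(\cdot,k)$ with weights $A_k(\cdot)$, and let $\chi_K(x)$ be the average of $g(\cdot,K)$ with weights $C_K(\cdot)$. Mix the capacities $k$ and $K$ so that $w_KC_K=\delta^{-1/2}w_kC_k$. The first inequality in (10) gives
$$\frac{\chi_K}{1+\sqrt\delta}\le\langle g\rangle_C\le\langle g\rangle_A\le\alpha_k+2\sqrt\delta\,\frac{C_k}{A_k}\,\chi_K.$$
The ratio $C_k/A_k$ stays bounded as $x\downarrow1$. Consequently,
$$\limsup_{x\downarrow1}\,\limsup_{K\to\infty}\chi_K(x)\le\alpha_k(1)=\frac2{k(k+1)}\sum_{j=1}^kj\,g(j,k).\tag{12}$$

*Step 3: flatness.* By (11), $g(K,K)$ has positive limiting weight in $\chi_K$. Hence (12) shows that $g$ is bounded. Define
$$g_*=\lim_{J\to\infty}\limsup_{K\to\infty}g(K-J,K).$$
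Monotonicity and (11) give $\limsup_K\chi_K(x)\ge g_*$ for every $x>1$. Thus $g_*\le\alpha_k(1)$ for all $k\ge k_0$.

Now fix $s\in(0,1)$ and split the sum in (12) at $sk$ and at $k-J$. The top $J$ terms contribute $O(J/k)$. Letting $k\to\infty$ and then $J\to\infty$, we obtain
$$g_*\le s^2\liminf_kg(\lfloor sk\rfloor,k)+(1-s^2)g_*.$$
Monotonicity also gives $\limsup_kg(\lfloor sk\rfloor,k)\le g_*$. Therefore $g(\lfloor sk\rfloor,k)\to g_*$.

*Step 4: $g_*>0$.* Suppose that $g_*=0$. Fix $k\ge k_0$ and $x>1$, and let $e(x)$ be a subsequential limit of $\mathbb E_Kg$. For every $J$,
$$e(x)\le J\delta\sup g+\limsup_Kg(K-J,K),$$
so $e(x)\to0$ as $x\downarrow1$.

Mix the capacities $k$ and $K$ in proportions $\omega$ and $1-\omega$. Along the subsequence, $G$ tends to $G_\omega=\omega\,\mathbb E_kg+(1-\omega)e(x)$. By (11), the second inequality in (10) becomes
$$\omega\sum_jA_k(j)\bigl(g(j,k)-G_\omega\bigr)+(1-\omega)\,q\,\omega\bigl(e(x)-\mathbb E_kg\bigr)\ge0.$$
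Divide by $\omega$, let $\omega\to0$, and then let $x\downarrow1$. This gives
$$\sum_{j=1}^k\frac j{(k+1)^2}\,g(j,k)\ge\frac1{k+1}\sum_{j=0}^kg(j,k),$$
which is false because $g(k,k)>0$.

*Step 5: no exponential gain.* Consider the single capacity $K$ with $\gamma=sK$. For $1\le j\le j'$ we have
$$1\le\rho(j)/\rho(j')\le g(j',K)/g(j,K).$$
Suppose that $\rho(\lfloor K/2\rfloor)$ stays uniformly below 1 along a subsequence. By Steps 3 and 4, so does $\rho(j)$ for all $j\ge sK/2$. Then $m\le sK/2+O(1)$ and $F\to0$, so $x$ is bounded. This contradicts (2).

Hence $\liminf\rho(\lfloor K/2\rfloor)\ge1$. It follows that $\rho(j)\ge1-o(1)$ uniformly for $j\le s'K$, for each $s'<1$. All the remaining ratios are bounded away from zero, because $g$ is bounded and $g_*>0$. Some state has probability at least $1/(K+1)$, so
$$F\ge\frac1{K+1}\prod_{j=1}^K\min\bigl(1,\rho(j)\bigr)=e^{-o(K)}.\qquad∎$$
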